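\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float}
\newtheorem{fact}{Fact}

\begin{document}
\title{Cycles, Hardness and a Subsidy Threshold in the Evolutionary Game for Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Evolutionary Stability for Block Size}
\institute{}
\maketitle

\begin{abstract}
A mining pool that enlarges its block collects more fees but delays the block. Chen, Cheng, Xu and Cao proposed an evolutionary game in which each of $n$ pools either follows the default block size or optimizes below it, and they found evolutionarily stable states (ESSs) for two pools. We study how far existence extends in their general scheme, where any subset of the pools may follow. It fails for three pools. With computing powers $0.3$, $0.3$, $0.4$ and explicit parameters there is no ESS, and almost every trajectory of the replicator dynamics approaches a nonconstant periodic orbit. For general $n$ and parameters written in binary, deciding whether an ESS exists is NP-hard, and there can be $\Omega(2^n/\sqrt n)$ ESSs. For networks of sufficiently small pools we locate the point at which existence first fails. Let $r$ be the block subsidy divided by the fees of a block that takes one block interval to propagate. A pure equilibrium always exists if $r\le1$, and it is an ESS barring an exact tie. For every fixed $\kappa>0$, existence is NP-hard to decide when $1<r<1+\kappa$.

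\keywords{Blockchain \and Block size \and Evolutionary game \and Nonexistence of equilibrium \and NP-hardness}
\end{abstract}

\section{Introduction}

In a proof-of-work blockchain such as Bitcoin \cite{SN08}, mining pools race to append the next block. The winner receives a fixed subsidy and the fees of the transactions it has included. More transactions bring more fees, but they also slow the block down and give rivals time to win. A pool can simply fill its blocks to the default size, which is the upper bound set by the protocol. It can also tune the size to what its rivals do. We ask whether pools that keep revising this choice ever settle.

The trade-off has been studied from several directions. Rizun \cite{PR15} derived a fee market from the risk of orphaning, and Houy \cite{HN16} solved a block size game between two miners. Jiang and Wu \cite{JW19} gave the expected reward used below. Maeda et al.\ \cite{MSNS26} recently examined incentives to change the propagation delays themselves. Evolutionary games were applied to the miners' choice of a pool in \cite{LWNZW18,CCYWW20}. The closest work is that of Chen, Cheng, Xu and Cao \cite{CCXC21}. They formulated the choice between following and not following the default size as an evolutionary game of $n$ pools, and determined evolutionarily stable states (ESSs) for $n=2$. We know of no published existence, nonexistence or complexity result for their game with $n\ge3$.

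Two lines of work in economics are also relevant. After a change of variables, the one-shot race is price competition under heteroscedastic exponomial demand, for which Alptekino\u{g}lu and Semple \cite{AS21} proved uniqueness of equilibrium prices. Following the default then resembles joining a group of price leaders. In a different demand model, d'Aspremont et al.\ \cite{AJGW83} showed that finitely many identical firms always have a stable group of leaders. On the computational side, ESS existence is $\Sigma_2^P$-complete for arbitrary symmetric matrix games \cite{Con18}. That result does not cover the present game, whose payoffs are all generated by the computing powers and two further numbers.

In this work we prove three results on the general scheme of \cite[Sect.~3.1]{CCXC21}.
\begin{enumerate}
\item Three pools can have no ESS, and can oscillate forever from almost every initial state (Theorem~\ref{three}). Two pools always have a pure equilibrium. For every $n\ge3$, an open set of instances has none.
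\item With parameters in binary, deciding whether an ESS exists is NP-hard. The largest possible number of ESSs is $2^n$ up to a factor $O(\sqrt n)$. Both statements hold when all pools are small and the normalized subsidy $r$ is arbitrarily close to $1$ from above (Theorem~\ref{hard}).
\item If $r\le1$ and every pool is below an absolute constant share, a pure equilibrium exists, and it is an ESS barring a tie (Theorem~\ref{exist}). By the second result, the constant $1$ is best possible.
\end{enumerate}
The negative results use one mechanism. A pool gains from following only because its rivals respond by enlarging their blocks. A high subsidy holds some rivals at the empty block, so whether they respond depends on who else follows.

Section 2 recalls the model. Section 3 sets up the evolutionary game and presents the three results. Section 4 restates the example in Bitcoin units and concludes. The longer calculations are in the Appendix.

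\section{System Model and Normalized Expected Reward}

We use the model of \cite{JW19,CCXC21}. Pool $i\in N=\{1,\dots,n\}$ has relative computing power $h_i>0$, where $\sum_ih_i=1$, and chooses a size $B_i\in[0,\bar B]$. Its block finding time is the delay $\rho B_i$ plus an independent exponential variable of rate $h_i/T$. The earliest pool receives $R+\alpha B_i$. The parameters $\bar B,\rho,T,R,\alpha$ are positive. Put
\[
r=\frac{\rho R}{\alpha T},\qquad P=r+\frac{\rho\bar B}{T},\qquad \theta=1-\frac1P,\qquad p_i=r+\frac{\rho B_i}{T}\in[r,P].
\]
We call $p_i$ the \emph{position} of pool $i$. Position $r$ is the empty block and position $P$ is the default size. Given all positions, define
\[
S(t)=\exp\Big(-\sum_jh_j(t-p_j)^+\Big),\qquad G(t)=\int_t^\infty S(x)\,dx .
\]
Pool $i$ wins with probability $h_iG(p_i)$. Its expected reward is therefore $(\alpha T/\rho)h_iu_i$, where
\[
u_i=p_iG(p_i).
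\]
Let $\Lambda(t)=\sum_{j:p_j<t}h_j$, $\mu=S/G$ and $\phi(t)=\mu(t)-1/t$. To the right of $t$, the decay rate of $S$ lies between $\Lambda(t)$ and $1$. Hence $\Lambda\le\mu\le1$ and $\mu(P)=1$. The function $\phi$ is continuous, and away from the positions it satisfies
\begin{equation}\label{phi}
\phi'=\mu(\mu-\Lambda)+t^{-2}>0,\qquad\text{with }\phi(P)=\theta .
\end{equation}

Let $S_{-i}$ be $S$ without the factor of pool $i$. Then $u_i=p_ie^{h_ip_i}\int_{p_i}^\infty e^{-h_it}S_{-i}(t)\,dt$. A tail integral of a log-concave function is log-concave. So $\ln u_i$ is strictly concave in $p_i$, and differentiation gives
\begin{equation}\label{foc}
\partial\ln u_i/\partial p_i=h_i-\phi(p_i).
\end{equation}

If $h_i\ge\theta$, then (\ref{phi}) and (\ref{foc}) show that $\bar B$ is strictly dominant for pool $i$, and no optimal size below $\bar B$ exists. As in \cite[Theorem~1]{CCXC21}, such a pool stays at $\bar B$. We call it \emph{saturated}. If $h_i<\theta$, the best response of pool $i$ is always below $\bar B$, and we call the pool \emph{free}.

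\section{Limits of Evolutionary Stability for Decision on Block Size}

\subsection{Analysis Scheme}

A \emph{profile} is the set $M$ of free pools that do not follow the default. The pools outside $M$ take position $P$, and those in $M$ simultaneously maximize their rewards. We write $M+i$ for $M\cup\{i\}$ and $M-i$ for $M\setminus\{i\}$.

Every subset of the free pools is a profile, as in the general scheme of \cite{CCXC21}. The two-pool case study there discards the profile in which only the smaller pool follows. We discard none. Indeed, our example will show that following can pay for a smaller pool when it does not pay for a larger one.

The first lemma adapts the uniqueness result of \cite{AS21} to bounded positions. For a free pool put $s_i=\theta-h_i>0$. Define $\Lambda_M(s)=\sum_{j\in M:s_j>s}h_j$ and
\[
F(s,z,\Lambda)=\frac1{\mu(\mu-\Lambda)+(P-z)^{-2}},\qquad\text{where }\mu=\theta-s+\frac1{P-z}.
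\]

\begin{lemma}\label{ode}
For each profile $M$, the pools in $M$ have a unique pure equilibrium of positions, namely $p_j=P-z_M(s_j)$. Here $z_M$ solves
\begin{equation}\label{z}
z'=F(s,z,\Lambda_M(s)),\qquad z(0)=0,
\end{equation}
until it reaches $P-r$, and is constant afterwards.
\end{lemma}

\begin{proof}
Best responses are unique and continuous, so Brouwer's theorem gives an equilibrium. Take any equilibrium and set $z(s)=\min\{P-r,\;P-\phi^{-1}(\theta-s)\}$. By (\ref{foc}), $p_j=P-z(s_j)$ for all $j\in M$. While $z(s)<P-r$, we have $\Lambda(P-z(s))=\Lambda_M(s)$, so (\ref{phi}) gives (\ref{z}). This equation determines $z$, because $F$ is smooth near the solution and $\Lambda_M$ is a step function.\qed
\end{proof}

Let $\pi_i(M)$ be the value of $u_i$ at this equilibrium. For a free pool $i\notin M$, the \emph{advantage of following} is
\[
A_i(M)=\ln\pi_i(M)-\ln\pi_i(M+i).
\]
It splits into a gain from the rivals' response and a loss from not optimizing.

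\begin{lemma}\label{split}
$A_i(M)=\Gamma_i(M)-L_i(M)$, where
\[
\Gamma_i(M)=\sum_{j\in M}h_j\big[z_{M+i}(s_j)-z_M(s_j)\big],\qquad L_i(M)=\int_0^{s_i}z_{M+i}(s)\,ds>0 .
\]
\end{lemma}

\begin{proof}
Since $G(P)=S(P)$, we have $\ln\pi_i(M)=\ln P-\sum_{j\in M}h_jz_M(s_j)$. At the equilibrium of $M+i$, integrating $(\ln(tG(t)))'=-\phi(t)$ gives
\[
\ln\pi_i(M+i)=\ln P-\sum_{j\in M}h_jz_{M+i}(s_j)+\int_{p_i}^P(\phi(t)-h_i)\,dt .
\]
The last integral is the area of $\{(t,x):r\le t\le P,\ h_i\le x\le\phi(t)\}$. The slice of this region at height $\theta-s$ has length $z_{M+i}(s)$.\qed
\end{proof}

Let each free pool $i$ follow independently with probability $y_i$. Let $D_i(\mathbf y)$ be its expected value of $\pi_i$ when it follows, minus that when it does not. Up to the unit of time, the replicator dynamics of \cite{CCXC21} are
\begin{equation}\label{rep}
\dot y_i=h_i\,y_i(1-y_i)\,D_i(\mathbf y).
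\end{equation}
An \emph{ESS} is an asymptotically stable rest point of (\ref{rep}). A pure equilibrium, or \emph{Nash profile}, is a profile $M$ with
\begin{equation}\label{nash}
A_i(M)\ge0\ \text{ for all free }i\notin M,\qquad A_i(M-i)\le0\ \text{ for all }i\in M .
\end{equation}

\begin{fact}[\cite{RW95}]
In the multi-population replicator dynamics of a finite game, a state is asymptotically stable if and only if it is a strict Nash equilibrium.
\end{fact}

Thus the ESSs are the profiles for which all inequalities in (\ref{nash}) are strict. At such a profile the Jacobian of (\ref{rep}) is diagonal with negative entries, so our definition agrees with the Jacobian test of \cite{CCXC21}.

\medskip\noindent{\bf Remark 1:} With at most two free pools, a Nash profile always exists. Lemma~\ref{split} gives $A_i(\emptyset)<0$, which settles the case of one free pool. With two, suppose that $\{1,2\}$ is not a Nash profile, say because $A_1(\{2\})>0$. Then $\{2\}$ is an ESS.

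\subsection{A Case Study of Three Mining Pools}

\begin{theorem}\label{three}
Let $(h_1,h_2,h_3)=(0.3,0.3,0.4)$, $r=1.7$ and $P=2.1$. Then
\begin{enumerate}
\item all pools are free, and there is no Nash profile and hence no ESS;
\item for Lebesgue-almost every initial state, the limit set of the trajectory of (\ref{rep}) is a nonconstant periodic orbit.
\end{enumerate}
Moreover, for every $n\ge3$, statement 1 holds on a nonempty open set of parameters $(\mathbf h,r,P)$.
\end{theorem}

\begin{proof}
All pools are free because $\theta=11/21>0.4$. Table~\ref{tab} lists all profiles up to exchanging pools 1 and 2. Its entries are verified in Appendix A. In each row, the pool in the last column gains more than $0.01$ by switching. This proves statement 1. Statement 2 is proved in Appendix B.

\begin{table}[H]
\centering\small
\caption{Positions and payoffs of the three pools, correct to within $10^{-3}$.}\label{tab}
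\begin{tabular}{c|c|c|c}
\hline
$M$ & $(p_1,p_2,p_3)$ & $(\pi_1,\pi_2,\pi_3)$ & Switching pool\\ \hline
$\{1,2,3\}$ & $(1.7,\ 1.7,\ 1.7)$ & $(1.7,\ 1.7,\ 1.7)$ & 2\\
$\{1,3\}$ & $(1.7428,\ 2.1,\ 1.8596)$ & $(1.9945,\ 1.7136,\ 1.9148)$ & 3\\
$\{1\}$ & $(1.8301,\ 2.1,\ 2.1)$ & $(2.1622,\ 1.9367,\ 1.9367)$ & 2\\
$\{1,2\}$ & $(1.7218,\ 1.7218,\ 2.1)$ & $(1.9548,\ 1.9548,\ 1.6737)$ & 3\\ \hline
$\{3\}$ & $(2.1,\ 2.1,\ 1.9407)$ & $(1.9704,\ 1.9704,\ 2.1204)$ & 1\\
$\emptyset$ & $(2.1,\ 2.1,\ 2.1)$ & $(2.1,\ 2.1,\ 2.1)$ & 1\\ \hline
\end{tabular}
\end{table}

For the last claim, add $n-3$ pools of power zero. The functions $u_i$ and both lemmas remain valid for such pools. Each has $\Gamma_i=0<L_i$, so it strictly prefers not to follow. Hence every profile still has a strictly profitable switch. The equilibrium positions are unique and have a closed graph, so they are continuous in the parameters. The finitely many strict inequalities therefore persist for all nearby instances, including those with positive powers.\qed
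\end{proof}

\subsection{The Case of Many Mining Pools}

One might still hope for explicit conditions that tell when an ESS exists, like those in \cite{CCXC21} for two pools. Unless $\mathrm P=\mathrm{NP}$, no such conditions can be checked in polynomial time.

\begin{theorem}\label{hard}
Fix $\kappa\in(0,1)$. Consider the instances with $\max_ih_i\le\kappa$ and $1<r<1+\kappa$ whose parameters are rational numbers written in binary.
\begin{enumerate}
\item It is NP-hard to distinguish instances with an ESS from instances with no Nash profile.
\item For all large $n$, some instance has $\Omega(2^n/\sqrt n)$ ESSs, with a constant depending on $\kappa$. No instance has more than $2^{n-1}$.
\end{enumerate}
\end{theorem}

Given integers $w_1,\dots,w_{2k}$, call $J\subseteq I=\{1,\dots,2k\}$ \emph{balanced} if $|J|=k$ and $w(J):=\sum_{j\in J}w_j=0$. Deciding whether a balanced set exists is NP-hard. To see this, take a Subset Sum instance \cite{GJ79} with numbers $v_1,\dots,v_k$ and target $V$, and put $w_j=kv_j-V$ and $w_{k+j}=-V$ for $j\le k$. After padding the $v_j$ with zeros, we may assume that $k$ exceeds any fixed constant.

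We build a game whose ESSs correspond exactly to the balanced sets. Set
\[
q=k+3,\quad \delta=\frac1{4q},\quad d=1-\delta,\quad \ell=qd+2\delta,\quad \eta=\frac{\delta^2}{1+\sum_j|w_j|}.
\]
For a small rational $\varepsilon>0$, put
\[
P=\frac1{1-\varepsilon},\qquad b=\frac{\ell\varepsilon^2}2,\qquad r=P-b,\qquad K=1+(1-\varepsilon)^2 .
\]
Then $\theta=\varepsilon$. The free pools are the $2k$ \emph{items} in $I$, three \emph{gates} $g_0,g_1,g_2$, and a \emph{tester} $f$. Free pool $i$ has power $h_i=\varepsilon-Kba_i$, with $a_i$ given in Table~\ref{red}. The table also defines numbers $d_i$, $\ell_i$ and $\tau_i$. The remaining power is divided equally among $\lceil1/\kappa\rceil$ pools, which are saturated when $\varepsilon$ is small.

\begin{table}[H]
\centering\small
\caption{The free pools in the reduction.}\label{red}
\begin{tabular}{c|c|c|c|c}
\hline
Pool $i$ & $a_i$ & $d_i$ & $\ell_i$ & $\tau_i$\\ \hline
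item & $d+\eta w_i$ & $d+\eta w_i$ & $\ell d_i^2$ & \\
$g_0$ & $1-\varepsilon\tau_i/2$ & $1$ & $\ell$ & $(q+3)d+7\delta$\\
$g_1,g_2$ & $1-\varepsilon\tau_i/2$ & $1$ & $\ell$ & $(q+1)d+4\delta$\\
$f$ & $(1+\ell_f/\ell)/2$ & $1$ & $\ell+\delta-\eta/2$ & \\ \hline
\end{tabular}
\end{table}

When they do not follow, items mine nonempty blocks and the tester mines an empty one. The gates lie on the border between these behaviors. Write $\sigma(M)=\sum_{j\in M}d_j$, and for a free pool $i\notin M$ define
\begin{equation}\label{gamma}
\gamma_i(M)=\sum_{j\in M\cap I}\min\{d_i,d_j\}+\sum_{\text{gates }g\in M}\min\{d_i,(\tau_g-\sigma(M))^+\}.
\end{equation}

\begin{lemma}\label{limit}
There is an absolute integer constant $C$ such that, if $\varepsilon\le q^{-C}$, then for every profile $M$ and every free pool $i\notin M$,
\[
\Big|\frac{2}{b\varepsilon^2}A_i(M)-\big(\gamma_i(M)-\ell_i\big)\Big|\le q^C\varepsilon .
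\]
\end{lemma}

We prove Lemma~\ref{limit} in Appendix C. Call the game in which the advantage of following is $\gamma_i(M)-\ell_i$ the \emph{limit game}.

\begin{lemma}\label{comb}
If $M=J\cup\{g_0,g_1,g_2\}$ with $J$ balanced, then every switch at $M$ loses at least $\eta/2$ in the limit game. At every other profile, some switch gains at least $\eta/2$.
\end{lemma}

\begin{proof}
Let $\nu=|M\setminus I|$ and $\omega=\eta\,w(M\cap I)$, so that $|\omega|\le\delta^2$. Since $\sigma(M)=|M|d+\nu\delta+\omega$,
\begin{align}
\tau_{g_0}-\sigma(M)&=(q+3-|M|)d+(7-\nu)\delta-\omega,\label{t0}\\
\tau_{g_1}-\sigma(M)&=(q+1-|M|)d+(4-\nu)\delta-\omega,\label{t1}
\end{align}
and (\ref{t1}) also holds for $g_2$. Call the following members of $M$ \emph{responsive}: every item, the gate $g_0$ if $|M|\le q+2$, and the gates $g_1,g_2$ if $|M|\le q$. Let $c(M)$ be the number of responsive members.

We have $\ell d=q-\frac12+O(\delta)$. So for an item $i\notin M$, (\ref{gamma})--(\ref{t1}) give
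\[
\gamma_i(M)-\ell_i=d\big(c(M)-q+\tfrac12\big)+O(\delta),
\]
with an absolute implied constant. As $k$ is large, this is at least $1/4$ if $c(M)\ge q$, and at most $-1/4$ otherwise.

We may thus assume that no item gains by switching. Then $M$ contains an item, since otherwise $c(M)\le3<q$. It also misses an item, since otherwise $c(M-j)\ge2k-1\ge q$ for $j\in I$. Hence $c(M)\ge q$, while $c(M-j)\le q-1$ for every item $j\in M$. Deleting an item lowers $c$ by at most one. Therefore $c(M)=q$, and \emph{deleting an item makes no gate newly responsive}. At most four members are unresponsive, which leaves five cases.

\smallskip\noindent\emph{Case $|M|=q+1$.} The gates $g_1,g_2$ are outside $M$, since deleting an item would make them responsive. So $\gamma_{g_1}(M)\le qd+\delta+\omega$, and $g_1$ gains at least $\delta/2$ by not following.

\smallskip\noindent\emph{Case $|M|=q+2$.} Exactly two of $f,g_1,g_2$ are in $M$. By (\ref{t1}) they contribute nothing to (\ref{gamma}). The third has $\gamma_i(M)\le qd+\delta+\omega$ and $\ell_i\ge\ell$, so it gains at least $\delta/2$ by not following.

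\smallskip\noindent\emph{Case $|M|=q+3$.} The gate $g_0$ is outside $M$, since deleting an item would make it responsive. So $M$ consists of $q$ items and $f,g_1,g_2$. Then $\gamma_{g_0}(M)=qd+\omega$, and $g_0$ gains at least $\delta$ by not following.

\smallskip\noindent\emph{Case $|M|=q+4$.} Now $M$ consists of $q$ items, the gates and $f$. Applying (\ref{t0}) and (\ref{t1}) to $M-f$ gives $\gamma_f(M-f)=qd+\omega+(4\delta-\omega)>\ell_f+\delta$. So $f$ gains at least $\delta$ by following.

\smallskip\noindent\emph{Case $|M|=q$.} All members are responsive, so $f\notin M$. If $\nu\le2$, then $\gamma_f(M)\le qd+2\delta+\omega$, and $f$ gains at least $\delta/2$ by not following. Otherwise $M=J\cup\{g_0,g_1,g_2\}$ with $|J|=k$. By (\ref{t0}) and (\ref{t1}),
\[
\gamma_f(M)=kd+\omega+1+2\min\{1,1-\omega\}=qd+3\delta-|\omega| .
\]
Hence $\gamma_f(M)-\ell_f=\eta(\frac12-|w(J)|)$. If $w(J)\ne0$, then $f$ gains at least $\eta/2$ by not following.

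\smallskip
It remains to check the profile of a balanced set $J$. By the last formula, $f$ loses $\eta/2$ by switching. Each item loses at least $1/4$, because $c(M)=q$ and $c(M-j)=q-1$ for $j\in J$. Each gate $g$ has $\gamma_g(M-g)\le kd+2=\ell-d$, so it loses at least $d$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{hard}]
Take $\varepsilon=\eta\,q^{-C}/(10\lceil1/\kappa\rceil)$. Then all powers are at most $\kappa$, the added pools are saturated, and $1<r<1+2\varepsilon<1+\kappa$. The instance is realized by $T=\rho=\alpha=1$, $R=r$ and $\bar B=b$, and it has polynomial bit length. The error in Lemma~\ref{limit} is less than $\eta/2$. By Lemma~\ref{comb}, each balanced set gives an ESS, and there are no other Nash profiles. This proves statement 1.

If all $w_j$ are zero, there are $\binom{2k}k$ ESSs, and $n=2k+4+\lceil1/\kappa\rceil$. Using one more saturated pool covers the other parity of $n$. Finally, two ESSs cannot differ in exactly one pool, so there are at most $2^{n-1}$.\qed
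\end{proof}

The reduction uses exponentially small powers and payoff differences. It does not show strong NP-hardness, or hardness of finding approximate equilibria.

\subsection{The Threshold on the Block Subsidy}

The condition $r>1$ in Theorem~\ref{hard} is necessary for nonexistence among small pools.

\begin{theorem}\label{exist}
There is an absolute constant $\kappa_0>0$ such that every instance with $r\le1$ and $\max_ih_i\le\kappa_0$ has a Nash profile. It consists of the $k$ smallest free pools, for some $k\ge0$. It is an ESS unless its largest member is exactly indifferent to following.
\end{theorem}

The reason is that nobody mines an empty block when $r\le1$. For $t\le1$ we have $\phi(t)\le1-1/t\le0$, so by (\ref{foc}) every free pool takes a position above $1$. This permits the following comparison, which is proved in Appendix D.

\begin{lemma}\label{mono}
There is an absolute constant $\theta_0\in(0,\frac14)$ with the following property. Let $r\le1$ and $\theta\le\theta_0$. Let $i,j$ be distinct free pools that are both in $M$ or both outside $M$, and suppose $h_j\ge h_l$ for all $l\in M+i$. Then
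\[
\frac{\Gamma_i(M-i)}{L_i(M-i)}\le\frac{\Gamma_j(M-j)}{L_j(M-j)} .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{exist}]
First let $\theta\le\theta_0$. We use the chain argument of \cite{AJGW83}. Number the free pools in order of nondecreasing power, and let $M_k=\{1,\dots,k\}$. Take the least $k\ge0$ with $A_{k+1}(M_k)>0$. If there is none, let $k$ be the number of free pools. By Lemma~\ref{mono}, $A_j(M_k)>0$ for every free $j>k$. If $k\ge1$, then $A_k(M_{k-1})\le0$, and Lemma~\ref{mono} gives $A_i(M_k-i)\le0$ for all $i\le k$. These inequalities are strict unless $A_k(M_{k-1})=0$.

Now let $\theta>\theta_0$, so that $P>P_0:=1/(1-\theta_0)$. Take $\kappa_0<\theta_0$. Then all pools are free, and we show that $N$ is an ESS. At this profile pool $i$ could take position $1$, where $G(1)\ge S(1)=1$. Hence $\pi_i(N)\ge1$.

At the profile $N-i$, let $j$ have the highest position among the pools other than $i$. Then $\mu(p_j)\ge1-h_i$, so $1/p_j=\mu(p_j)-h_j\ge1-2\kappa_0$. Consequently
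\[
\pi_i(N-i)=PS(P)\le P\exp\Big(\frac1{1-2\kappa_0}-(1-\kappa_0)P\Big).
\]
The right side decreases in $P$ for $P\ge P_0$. Its value at $P_0$ tends to $P_0e^{1-P_0}<1$ as $\kappa_0\to0$. So a small enough $\kappa_0$ gives $\pi_i(N-i)<\pi_i(N)$ for all $i$.\qed
\end{proof}

\section{Numerical Illustration and Conclusions}

\subsection{Numerical Illustration}

The instance of Theorem~\ref{three} arises from $T=600$ seconds, $R=6.25$ BTC, $\bar B=2$ MB, $\rho=1.2\times10^{-4}$ s/Byte and $\alpha=10^{-6}/1.36$ BTC/Byte. These values have the same order of magnitude as those in the experiments of \cite{CCXC21}. They are not meant as estimates for the present Bitcoin network. Table~\ref{btc} converts the first four rows of Table~\ref{tab} into these units.

\begin{table}[H]
\centering\small
\caption{The cycle. Each switch leads to the next row, and the last leads to the first.}\label{btc}
\begin{tabular}{c|l|c}
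\hline
Block sizes (MB) & Switch & Switching pool's reward (BTC)\\ \hline
$(0,\ 0,\ 0)$ & pool 2 follows & $1.875\to1.890$\\
$(0.21,\ 2,\ 0.80)$ & pool 3 follows & $2.816\to2.848$\\
$(0.65,\ 2,\ 2)$ & pool 2 stops following & $2.136\to2.156$\\
$(0.11,\ 0.11,\ 2)$ & pool 3 stops following & $2.461\to2.500$\\ \hline
\end{tabular}
\end{table}

Pool 2 profits from following alone, because the large pool responds strongly. Pool 3 does not, because the two smaller pools barely leave the empty block. So, while pool 1 does not follow, pool 3 wants to copy pool 2, and pool 2 wants to differ from pool 3.

\subsection{Conclusion}

In the general block size game of \cite{CCXC21}, a pure equilibrium is guaranteed for two pools and for no larger number. Three pools can oscillate forever. With many pools, stable states can be exponentially numerous, and their existence is weakly NP-hard to decide. For sufficiently small pools, the guarantee returns when $\rho R\le\alpha T$, and it fails if this bound is relaxed by any constant factor. We have not computed $\kappa_0$, and we leave open whether Theorem~\ref{exist} holds with no bound on the computing powers.

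\section*{Appendix}

\subsection*{A. Verification of Table~\ref{tab}}

If all three positions equal $r$, then $\phi(r)=1-1/1.7>0.4$. By (\ref{foc}), this is the equilibrium for $M=\{1,2,3\}$, and all payoffs equal $r$. The row $M=\emptyset$ is immediate.

For the other rows put $m=1/\mu$, so that $m'=\Lambda m-1$ and $m(P)=1$. The condition $\phi(p)=h$ reads $p=m(p)/(1-hm(p))$. We work downwards from $P$. Suppose $m(t_0)=m_0$, the next position is $t_0-x$ and belongs to a pool of power $h$, and $\Lambda$ is constant in between. Then
\begin{equation}\label{step}
x+\frac{m}{1-hm}=t_0,\qquad\text{where } m=\frac{1-(1-\Lambda m_0)e^{-\Lambda x}}{\Lambda}.
\end{equation}
Substitution shows that each value of $x$ below satisfies (\ref{step}) with a residual smaller than $2\times10^{-5}$.
\begin{center}\small
\begin{tabular}{l|c|c|c|c|c}
\hline
Profile & $(t_0,m_0)$ & $\Lambda$ & $h$ & $x$ & $m$\\ \hline
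$\{1\}$ & $(2.1,\ 1)$ & 0.3 & 0.3 & 0.26987 & 1.18146\\
$\{3\}$ & $(2.1,\ 1)$ & 0.4 & 0.4 & 0.15926 & 1.09258\\
$\{1,2\}$ & $(2.1,\ 1)$ & 0.6 & 0.3 & 0.37821 & 1.13535\\
$\{1,3\}$, pool 3 & $(2.1,\ 1)$ & 0.7 & 0.4 & 0.24041 & 1.06638\\
$\{1,3\}$, pool 1 & $(1.85959,\ 1.06638)$ & 0.3 & 0.3 & 0.11680 & 1.14444\\ \hline
\end{tabular}
\end{center}
The left side of (\ref{step}) has derivative at least $1$ in $x$, so the residual bounds the error in $x$. In the last row, the input errors are below $2\times10^{-5}$ in $t_0$ and $10^{-5}$ in $m_0$, and the derivative in $m_0$ is below $3$. So all positions are determined to within $10^{-4}$. They lie in $(r,P)$, and by (\ref{foc}) and concavity they are the equilibrium positions.

The payoffs are $\pi_i=p_i\,m(p_i)S(p_i)$. In this instance $|\partial\ln u_i/\partial p_j|\le1$ for all $i,j$, so the payoff errors are below $10^{-3}$.

\subsection*{B. Proof of Theorem~\ref{three}, Statement 2}

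\begin{proof}
In this proof $t$ denotes time, and $c,C$ denote positive constants. We have $D_1=D(y_2,y_3)$, $D_2=D(y_1,y_3)$ and $D_3=E(y_1,y_2)$, where $D$ and $E$ are affine in each variable. Table~\ref{tab} gives, to within $0.002$,
\begin{gather*}
D(0,0)=0.0136,\quad D(1,0)=-0.0241,\quad D(0,1)=-0.0181,\\
D(1,1)=-0.0622,\quad E(0,0)=-0.0263,\quad E(1,0)=0.0219 .
\end{gather*}
So $D$ has slope at most $-c$ in its first variable, and $D(1,y_3)\le-c$. In the coordinates $\xi_i=\ln(y_i/(1-y_i))$ the dynamics are $\dot\xi_i=h_iD_i$. By symmetry, and discarding a null set, we consider interior initial states with $y_1>y_2$.

\smallskip\noindent\emph{Step 1: $y_2$ is integrable.} The plane $y_1=y_2$ is invariant, so $\zeta=\xi_1-\xi_2$ stays positive. We have $\dot\zeta\ge c(y_1-y_2)=c\,y_2(1-y_1)(e^\zeta-1)$, that is,
\[
\frac{d}{dt}\ln(1-e^{-\zeta})\ge c\,y_2(1-y_1).
\]
The logarithm is negative, so $\int_0^\infty y_2(1-y_1)\,dt<\infty$. Next,
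\[
\frac d{dt}\big[-\ln(1-y_2)\big]=h_2y_2D(y_1,y_3)\le-c\,y_2+C\,y_2(1-y_1).
\]
The bracket is positive, so $\int_0^\infty y_2\,dt<\infty$. Since $\dot y_2$ is bounded, $y_2\to0$.

\smallskip\noindent\emph{Step 2: the limit set.} By the signs above, there are $\beta_1,\beta_3>0$ and $y_1^*,y_3^*\in(0,1)$ with
\[
\dot\xi_1=-\beta_1(y_3-y_3^*)+O(y_2),\qquad \dot\xi_3=\beta_3(y_1-y_1^*)+O(y_2).
\]
We use the standard constant of motion for cyclic $2\times2$ games \cite{HS98}:
\[
H=\beta_3H_1+\beta_1H_3,\qquad H_i=y_i^*\ln\frac{y_i^*}{y_i}+(1-y_i^*)\ln\frac{1-y_i^*}{1-y_i}.
\]
Since $\partial H_i/\partial\xi_i=y_i-y_i^*$, the main terms cancel and
\begin{equation}\label{H}
|\dot H|\le C\,y_2\,\big(|y_1-y_1^*|+|y_3-y_3^*|\big).
\end{equation}
By Step 1, $H$ has a finite limit. So the limit set is a nonempty invariant subset of a level set of $H$ in the face $y_2=0$. On this face $H$ is strictly convex, tends to infinity at the boundary, and vanishes at the only interior rest point $\mathbf y^*=(y_1^*,0,y_3^*)$. Each positive level set is therefore a single nonconstant periodic orbit. The limit set is either such an orbit or $\{\mathbf y^*\}$.

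\smallskip\noindent\emph{Step 3: convergence to $\mathbf y^*$ is exceptional.} Suppose $\mathbf y(t)\to\mathbf y^*$. Because $D(y_1^*,y_3^*)<D(0,y_3^*)=0$, eventually $\dot y_2\le-cy_2$. Near $\mathbf y^*$, (\ref{H}) gives $|\dot H|\le Cy_2\sqrt H$. Hence, for large $t$,
\[
\sqrt{H(t)}\le C\int_t^\infty y_2=O(y_2(t)).
\]
For each $a>0$, the trajectory thus eventually stays in $Q_a=\{H\le y_2\le a\}$. For small $a$, the section of $Q_a$ at a given $\xi_2$ has area $O(y_2)$ in the coordinates $(\xi_1,\xi_3)$. So $Q_a$ has $\xi$-volume $O(a)$.

The flow preserves $\xi$-volume, because $\dot\xi_i$ does not depend on $\xi_i$ (see also \cite{HS98}). The initial states whose trajectories stay in $Q_a$ from time $t_0$ on therefore have volume at most that of $Q_a$. These sets increase with $t_0$, so their union has volume $O(a)$ as well. Letting $a\to0$ shows that the states converging to $\mathbf y^*$ form a null set.\qed
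\end{proof}

\subsection*{C. Proof of Lemma~\ref{limit}}

\begin{proof}
The notation $\tilde O$ hides a fixed polynomial in $q$, independent of $M$ and of the $w_j$. We have $s_j=Kba_j$ with $0<a_j<2$, and $b=\tilde O(\varepsilon^2)$. For $0\le s\le2Kb$ and $0\le z\le b$, the quantities in the definition of $F$ satisfy
\[
\frac1{P-z}=1-\varepsilon+\tilde O(\varepsilon^2),\qquad \mu=1+\tilde O(\varepsilon^2).
\]
Also $\Lambda_M(s)=\varepsilon\,n_M(s)+\tilde O(\varepsilon^2)$, where $n_M(s)=|\{j\in M:s_j>s\}|$. As $K=2+O(\varepsilon)$,
\[
F(s,z,\Lambda_M(s))=\frac1K\Big(1+\frac\varepsilon2\,n_M(s)+\tilde O(\varepsilon^2)\Big).
\]
Integrating (\ref{z}) and stopping at $P-r=b$ gives, for $0\le a\le2$,
\begin{equation}\label{exp}
\frac{z_M(Kba)}b=\min\Big\{1,\ a+\frac\varepsilon2\sum_{l\in M}\min\{a,a_l\}\Big\}+\tilde O(\varepsilon^2).
\end{equation}
Items have $a_j\le1-\delta/2$, gates have $a_j=1-\varepsilon\tau_j/2$, and the tester has $a_f>1$. So, up to an error $\tilde O(\varepsilon^2)$,
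\[
\frac{z_M(s_j)}b=\begin{cases}
d_j+\frac\varepsilon2\sum_{l\in M}\min\{d_j,d_l\},& j\text{ an item},\\[2pt]
1-\frac\varepsilon2\,(\tau_j-\sigma(M))^+,& j\text{ a gate},\\[2pt]
1,& j=f.
\end{cases}
\]
Subtract these formulas for $M$ from those for $M+i$. Using $x^+-(x-d_i)^+=\min\{d_i,x^+\}$ and $h_j=\varepsilon+\tilde O(\varepsilon^2)$, we obtain
\[
\Gamma_i(M)=\frac{b\varepsilon^2}2\big(\gamma_i(M)+\tilde O(\varepsilon)\big).
\]
By (\ref{exp}) and $b=\ell\varepsilon^2/2$,
\[
L_i(M)=Kb^2\int_0^{a_i}\big(\min\{1,a\}+\tilde O(\varepsilon)\big)\,da=\frac{b\varepsilon^2}2\big(\ell d_i(2a_i-d_i)+\tilde O(\varepsilon)\big).
\]
In every row of Table~\ref{red}, $\ell d_i(2a_i-d_i)=\ell_i+\tilde O(\varepsilon)$. Lemma~\ref{split} completes the proof.\qed
\end{proof}

\subsection*{D. Proof of Lemma~\ref{mono}}

\begin{proof}
All implied constants are absolute. Since $\phi\le0$ on $(0,1]$, for $s<\theta$ we have $z_M(s)<P-1\le P-r$. So for every profile, (\ref{z}) holds throughout $[0,\theta)$.

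On the box $0\le s\le\theta$, $0\le z\le2\theta$, $0\le\Lambda\le1$, the first and second derivatives of $F$ are bounded, and
\[
F=\frac{1+O(\theta)}{2-\Lambda},\qquad \frac{\partial F}{\partial\Lambda}=\frac{1+O(\theta)}{(2-\Lambda)^2}.
\]
Solutions starting at $0$ stay in this box, because $0<F\le2$. For two profiles $X,Y$, the mean value theorem and variation of constants give
\begin{equation}\label{voc}
z_X(s)-z_Y(s)=\int_0^s\frac{1+O(\theta)}{(2-\bar\Lambda(x))^2}\,\big(\Lambda_X(x)-\Lambda_Y(x)\big)\,dx,
\end{equation}
where $\bar\Lambda$ lies between $\Lambda_X$ and $\Lambda_Y$.

Put $\Lambda_0=\sum_{l\in M}h_l$, $\beta=1/(2-\Lambda_0)$ and $\chi=(s_i-s_j)/s_j\ge0$. Note that $h_j-h_i=s_i-s_j\le\chi\theta$. Free pools have power less than $\theta$, and $j$ is largest in $M+i+j$. So for each of the profiles $M\pm i$ and $M\pm j$, the function $\Lambda$ equals $\Lambda_0+O(\theta)$ on $[0,s_j)$ and is at most $\Lambda_0+\theta$ everywhere. For $l=i,j$, abbreviate $\Gamma_l=\Gamma_l(M-l)$ and $L_l=L_l(M-l)$. By (\ref{voc}), $\Gamma_l\ge0$. It therefore suffices to prove that, for small $\theta$,
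\begin{equation}\label{goal}
L_i\ge(1+\tfrac32\chi)L_j\qquad\text{and}\qquad\Gamma_i\le(1+\tfrac32\chi)\Gamma_j .
\end{equation}

\smallskip\noindent\emph{The losses.} On $[0,s_j]$, both $z_{M+i}(s)$ and $z_{M+j}(s)$ equal $(1+O(\theta))\beta s$. By (\ref{voc}), they differ there by $O(\chi\theta s)$. In particular $L_j=(1+O(\theta))\beta s_j^2/2$. Since $z_{M+i}$ is increasing,
\[
L_i\ge\int_0^{s_j}z_{M+i}(s)\,ds+\chi s_j\,z_{M+i}(s_j)\ge\big(1+(2-O(\theta))\chi\big)L_j .
\]

\smallskip\noindent\emph{The gains.} Put $\Delta_l=z_{M+l}-z_{M-l}$ for $l=i,j$. By (\ref{voc}),
\[
\Delta_j(s)=(1+O(\theta))\beta^2h_js_j\qquad\text{for }s\ge s_j .
\]
The difference $\Delta_i-\Delta_j$ equals $z_{M+i}-z_{M+j}$ if $i,j\notin M$, and $z_{M-j}-z_{M-i}$ if $i,j\in M$. In both cases, the difference of the two functions $\Lambda$ is nonpositive on $[0,s_j)$, equals $h_i$ on $[s_j,s_i)$, and vanishes afterwards. So (\ref{voc}) gives $\Delta_i-\Delta_j\le(1+O(\theta))\beta^2h_i\chi s_j$, and hence
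\[
\Delta_i(s)\le\big(1+(1+O(\theta))\chi\big)\Delta_j(s)\qquad\text{for }s\ge s_j .
\]
Every $l\in M\setminus\{i,j\}$ has $s_l\ge s_j$. So the terms of $\Gamma_i$ and $\Gamma_j$ indexed by such $l$ satisfy the inequality in (\ref{goal}). If $i,j\notin M$, there are no other terms.

If $i,j\in M$, it remains to compare the term $h_j\Delta_i(s_j)$ of $\Gamma_i$ with the term $h_i\Delta_j(s_i)$ of $\Gamma_j$. Let $Z(\Lambda)$ be the value at $s_j$ of the solution of $z'=F(s,z,\Lambda)$, $z(0)=0$, with $\Lambda$ constant. The variational equations give $Z'=\Theta(s_j)$ and $Z''=O(s_j)$. For $l=i,j$,
\[
\frac{\Delta_l(s_j)}{h_l}=\frac{Z(\Lambda_0)-Z(\Lambda_0-h_l)}{h_l}=\int_0^1Z'(\Lambda_0-xh_l)\,dx .
\]
These two quotients therefore have ratio $1+O(h_j-h_i)$. Beyond $s_j$, the functions $z_M$ and $z_{M-j}$ solve the same equation, so $\Delta_j(s_i)=e^{O(s_i-s_j)}\Delta_j(s_j)$. Together,
\[
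h_j\Delta_i(s_j)=(1+O(\chi\theta))\,h_i\Delta_j(s_i).
\]
This proves (\ref{goal}) once $\theta_0$ is small enough.\qed
\end{proof}

\end{document}
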